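# Optimal Push-Sum Weights over Directed Graphs: Imbalance, Mixing and the Cycle Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Stochastic Gradient Push (SGP) deteriorate with the ratio between the mixing time of the weight matrix and its smallest stationary probability $\delta$. We ask how small this ratio can be made on a prescribed directed graph when the column-stochastic weights are free. We answer the question for every strongly connected graph on $m$ nodes, up to polylogarithmic factors. Charge each simple directed cycle the square root of its length, and let $\Delta$ be the diameter of the resulting metric. Every weight matrix has mixing time at least $\Delta^2/(8\ln(4/\delta))$, and some weight matrix with $\delta\ge 1/(4m)$ has mixing time $O(\Delta^2\log^3 m)$. The lower bound follows from a Gaussian estimate of Carne–Varopoulos type that holds for all irreducible finite Markov chains, reversible or not. The upper bound uses an ear decomposition of logarithmic depth. Near-optimal weights can be found in polynomial time when all links are bidirectional. On general directed graphs, the optimal value is NP-hard to approximate within $m^{1-\varepsilon}$.

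## 1 Introduction

Push-Sum (Kempe et al., 2003) computes averages over a network using weights that need only be column-stochastic. This makes it the standard tool for decentralized optimization over directed graphs, and it is the basis of SGP (Nedić and Olshevsky, 2015; Assran et al., 2019). The stationary distribution of such weights is in general not uniform.

Liang, Sun, Cao and Shen (2026) bound the stability and the optimization error of SGP in terms of $1/(\delta(1-\lambda))$, where $\delta$ is the smallest stationary probability and $1-\lambda$ is the spectral gap. After comparing several topologies, they argue that balance and connectivity compete with each other. Their comparison varies the graph and uses standard weights on each. In a deployed system, the links are often fixed and the weights can be chosen. This raises two questions: **(i)** on a given graph, how much mixing speed can be bought with imbalance, and **(ii)** which property of the graph determines the best attainable network factor?

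Neither expansion nor diameter answers these questions. A star has poor vertex expansion, yet it mixes in constant time once its center may be heavy. A bidirectional path and a bidirectional ring both have diameter of order $m$, yet their optimal factors turn out to be about $m^2$ and $m$. On the ring, outgoing and returning mass can use separate routes. On the path they meet at every node, and a node cannot tell them apart.

We show that a single metric measures this effect on every graph. Join two nodes by a chain of intersecting simple cycles, and pay $\sqrt{\ell}$ for each cycle of length $\ell$. The squared diameter $\Delta^2$ of this metric is the optimal network factor, up to logarithms. It lies between $D$ and $2D^2$, where $D$ is the ordinary diameter.

**Our Contributions**

- **A lower bound for all weights.** Round trips of any irreducible Markov chain obey a Gaussian bound in the cycle metric (Theorem 6). Hence no weights mix faster than $\Delta^2/(8\ln(4/\delta))$.
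- **A matching construction.** Every strongly connected graph has weights with $\delta\ge1/(4m)$ and mixing time $O(\Delta^2\log^3m)$ (Theorem 8). This answers (ii). It also answers (i) for polynomially small $\delta$: a constant imbalance already gives the full speedup, up to logarithms.
- **The complexity of weight design.** The construction is efficient on bidirectional graphs. On general directed graphs, even a crude approximation of the optimum is NP-hard (Theorem 11).

**Table 1.** Bounds on the fastest mixing time on a given graph. Here $\phi$ is the directed vertex expansion, and tildes hide logarithms.

| Reference | Graphs | Stationary distribution | Lower bound for all weights | Upper bound |
|---|---|---|---|---|
| Lau et al. (2023) | directed | uniform | $\tilde\Omega(1/\phi)$ | $\tilde O(1/\phi^2)$ |
| Olesker-Taylor and Zanetti (2022) | undirected | nearly uniform | – | $\tilde O(D^2)$ |
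| This paper | directed | $\delta\ge1/(4m)$ | $\Omega(\Delta^2/\log m)$ | $O(\Delta^2\log^3m)$ |

## 2 Related work

**Weight Design for Decentralized Learning.** Liang et al. (2023) identify a spectral gap and the skewness of the stationary distribution as the relevant parameters of a given directed weight matrix. Nguyen and He (2026) design broadcast schedules for SGP using a bound in terms of the smallest edge weight. Here we optimize mixing and imbalance jointly over all column-stochastic matrices on the graph.

**Fastest Mixing Markov Chains.** For symmetric weights, maximizing the spectral gap is a semidefinite program (Boyd et al., 2004). For general chains with a prescribed stationary distribution, Lau et al. (2023) determine the fastest mixing time up to a quadratic gap.

The closest earlier work is by Olesker-Taylor and Zanetti (2022). They show that a small departure from uniformity allows a reversible chain to mix in time about $D^2$ on any undirected graph. Loading a spanning tree by the sizes of its subtrees is their idea, and we use it. When $\Delta^2$ has order $D^2$, as on trees, our construction does not improve on theirs, and our lower bound shows that non-reversible weights can gain at most logarithmic factors. On other graphs the improvement can be quadratic.

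Lifted chains obtain speedups by enlarging the state space (Chen et al., 1999; Jung et al., 2010), whereas SGP has one state per node. Kirkland (2010) relates the smallest Kemeny constant on a directed graph to its longest cycle, without a balance constraint.

**Gaussian Bounds and Other Tools.** Varopoulos (1985) and Carne (1985) proved Gaussian bounds in the graph distance for reversible chains. Mathieu (2006) extended them to chains whose stationary flow decomposes into cycles of bounded length. Theorem 6 needs neither hypothesis. Its proof uses the classical loop-erasure formula (see Lawler and Limic, 2010). The induction was suggested by the square-root correlation decay that Harvey et al. (2018) proved for the independence polynomial.

Our construction adapts the independent-set algorithm of Luby (1986), as analyzed by Métivier et al. (2011). It also uses capacities of non-reversible chains (Gaudillière and Landim, 2014) and a level-set argument in the style of Maz'ya (2011). We prove the forms of these tools that we need.

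## 3 Preliminaries

Subsection 3.1 states the design problem, Subsection 3.2 introduces the cycle metric, and Subsection 3.3 connects the problem to SGP.

### 3.1 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $m\ge2$ nodes and diameter $D$. An edge $(j,i)$ lets $j$ send to $i$. A matrix $P$ is *admissible* if it is column-stochastic and primitive, and $P_{ij}>0$ only when $i=j$ or $(j,i)\in\mathcal E$. Let $\pi$ be its stationary distribution, let $\delta=\min_i\pi_i\le1/m$, and let $\lambda$ be its second largest eigenvalue modulus.

**Definition 1 (Network Factor).** The mixing time of $P$, its network factor, and the optimal factor of the graph are

$$\tau=\min\{t\ge1:[P^t]_{ij}\ge\pi_i/2\ \text{ for all }i,j\},\qquad \Lambda(P)=\frac{\tau}{m\delta},\qquad \Lambda^\star(\mathcal G)=\inf_{P\text{ admissible}}\Lambda(P).$$

We use $\tau$ because the eigenvalues of a non-normal matrix can all be favorable while the matrix mixes slowly (Mehta and Schulman, 2020). In the consistency lemma of Liang et al. (2026), this effect is absorbed by a constant $C$ that depends on the matrix. The next statement relates the two descriptions.

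**Proposition 2.** Let $P$ be admissible.

1. We have $1/(1-\lambda)\le2\tau$.
2. Let $C\ge1$ and $0\le\mu<1$. Suppose that for all $w\in\mathbb R^m$, all $i$ and all $t\ge1$,
$$\Big|\frac{[P^tw]_i}{[P^t\mathbf 1]_i}-\frac1m\sum_jw_j\Big|\le\frac C\delta\,\mu^t\,\frac{\|w\|_1}m.$$
Then $\tau\le1+\ln(3C/\delta)/(1-\mu)$.

*Proof.* See Appendix B.1.

### 3.2 Communication Topology and the Cycle Metric

A *cycle* is a simple directed cycle of length at least two. In particular, a bidirectional link is a cycle of length two.

**Definition 3 (Cycle Metric).** A *chain* from $x$ to $y$ is a sequence of cycles $C_1,\dots,C_k$ with $x\in C_1$ and $y\in C_k$, in which consecutive cycles share a node. Its cost is $\sum_j\sqrt{|C_j|}$. Let $\varrho(x,y)$ be the least cost of such a chain, with $\varrho(x,x)=0$. Put $\Delta=\max_{x,y}\varrho(x,y)$.

**Proposition 4.** The function $\varrho$ is a metric, and $D\le\Delta^2\le2D^2$.

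*Proof.* See Appendix B.2.

### 3.3 Algorithm: Stochastic Gradient Push

Each node holds $n$ samples, and $F_S$ is the average of the loss $f(\cdot;\xi)$ over all $mn$ samples. Start from $w_i^{(0)}=0$ and $u_i^{(0)}=1$. At step $t$, node $i$ draws a local sample uniformly and evaluates its gradient $g_i^{(t)}$ at $z_i^{(t)}=w_i^{(t)}/u_i^{(t)}$. The update is

$$w_i^{(t+1)}=\sum_jP_{ij}\big(w_j^{(t)}-\gamma g_j^{(t)}\big),\qquad u_i^{(t+1)}=\sum_jP_{ij}u_j^{(t)}.$$

Write $\bar w^{(t)}=\frac1m\sum_iw_i^{(t)}$.

**Lemma 5 (Consistency).** If all gradients have norm at most $G$, then for every $t\ge\tau$,

$$\frac1m\sum_i\|z_i^{(t)}-\bar w^{(t)}\|\le8\gamma G\,\Lambda(P).$$

*Proof.* This is the standard Push-Sum argument. See Appendix B.3.

## 4 Theoretical Analysis

Subsection 4.1 proves a limit that applies to all weights, and Subsection 4.2 constructs weights that nearly attain it. Subsection 4.3 treats computation, and Subsection 4.4 discusses examples. Complete proofs are in Appendix C.

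### 4.1 Results on Arbitrary Weights

Let $K(x,y)=P_{yx}$ be the Markov chain that follows a unit of mass, and let $H_y$ be its hitting time of $y$.

**Theorem 6 (Round Trips).** For every irreducible chain $K$ that moves along edges of $\mathcal G$ or stays in place, all $x\ne y$ and all $s>0$,

$$\mathbb E_x[e^{-sH_y}]\;\mathbb E_y[e^{-sH_x}]\le\frac1{\cosh^2\big(\varrho(x,y)\sqrt{s/2}\big)}.$$

Consequently, for every $t\ge1$,

$$K^t(x,y)\,K^t(y,x)\le4\exp\Big(-\frac{\varrho(x,y)^2}{4t}\Big).$$

**Proof Sketch.** An excursion from $x$ is a simple cycle with closed walks attached to its other nodes, and those walks live in smaller node sets. We compare two ways of reducing the total weight of the excursions: discounting each step by $e^{-s}$, and deleting $y$. By induction on the node set, the first reduction is at least $\sinh^2(\varrho(x,y)\sqrt{s/2})$ times the second. Passing through a cycle of length $\ell$ increases the argument of $\sinh$ by $\sqrt{s\ell/2}$. See Appendix C.1.

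**Corollary 7 (Imbalance against Mixing).** Every admissible matrix satisfies

$$\tau\ge\frac{\Delta^2}{8\ln(4/\delta)}\qquad\text{and}\qquad\Lambda(P)\ge\frac{\Delta^2}{8\ln(4m)}.$$

*Proof.* See Appendix C.2.

**Remark.** **(i) Commute times.** Letting $s\to0$ in Theorem 6 gives $\mathbb E_xH_y+\mathbb E_yH_x\ge\varrho(x,y)^2/2$ for all weights. **(ii) Spectral form.** By Proposition 2, Corollary 7 also restricts every pair $(C,\lambda)$ for which the consistency lemma of Liang et al. (2026) holds.

### 4.2 Results on Optimized Weights

**Theorem 8 (Near-Optimal Weights).** There is an absolute constant $c$ such that every strongly connected directed graph has an admissible matrix with

$$\delta\ge\frac1{4m}\qquad\text{and}\qquad\tau\le c\,\Delta^2\ln^3m.$$

**Proof Sketch.** Fix a hub and a cheap chain from every node to it. Superposing all these chains could create many new meetings between outgoing and returning mass. We therefore add only the part of a chain that precedes its first contact with the nodes already covered. Adding disjoint parts in parallel covers the graph in $O(\log m)$ rounds.

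We then circulate flow through this structure, with intensity proportional to $\ell^{-1/2}$ on a cycle of length $\ell$. A harmonic function changes along a route only where the flow branches, and our routes branch little. This bounds capacities from below, and hence bounds the hitting time of the hub from above. Self-loops supply the required stationary mass. See Appendix C.3.

Corollary 7 and Theorem 8 together give the main conclusion.

**Corollary 9 (Optimal Network Factor).** For every strongly connected directed graph,

$$\frac{\Delta^2}{8\ln(4m)}\le\Lambda^\star(\mathcal G)\le4c\,\Delta^2\ln^3m.$$

By Proposition 2, the weights of Theorem 8 also satisfy $1/(m\delta(1-\lambda))=O(\Delta^2\log^3m)$. They yield the following guarantee for unmodified SGP.

**Corollary 10 (Optimization Error).** Suppose that $f(\cdot;\xi)$ is convex, differentiable and $G$-Lipschitz, and that $F_S$ has a minimizer $w_S^*$ of norm at most $r$. Let $T\ge\tau$, $\gamma=r/(G\sqrt{\Lambda(P)T})$ and $\hat w=\frac1T\sum_{t=\tau}^{\tau+T-1}\bar w^{(t)}$. Then

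$$\mathbb E F_S(\hat w)-F_S(w_S^*)\le19\,Gr\sqrt{\Lambda(P)/T}.$$

With the weights of Theorem 8, the right side is $O(Gr\Delta\log^{3/2}m/\sqrt T)$.

*Proof.* See Appendix C.4.

### 4.3 Results on Computation

**Theorem 11 (Complexity of Weight Design).**

1. If every link is bidirectional, the weights of Theorem 8 can be computed with an expected polynomial number of arithmetic operations and square roots.
2. For every fixed $\varepsilon>0$, it is NP-hard to approximate $\Lambda^\star(\mathcal G)$ within a factor $m^{1-\varepsilon}$ on general strongly connected directed graphs.

**Proof Sketch.** A cycle through two given nodes is a pair of disjoint paths. Such paths are easy to find in undirected graphs and hard to find in directed graphs. Placing copies of a hard instance in series separates $\Delta^2=O(m)$ from $\Delta^2$ close to $m^2$, and Corollary 9 transfers the gap. See Appendix C.5.

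### 4.4 Discussion on the Role of Topology

**Table 2.** The quantity $\Delta^2$, which equals $\Lambda^\star$ up to logarithms.

| Topology | Diameter | $\Delta^2$ |
|---|---|---|
| Bidirectional star | $2$ | $8$ |
| Bidirectional tree | $D$ | $2D^2$ |
| Directed or bidirectional ring, $m\ge4$ | $\Theta(m)$ | $m$ |
| Bidirectional square grid | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| $k$ directed rings of length $\ell$, joined in a row at distinct nodes | $\Theta(k\ell)$ | $k^2\ell$ |

Exact balance can be expensive. On the star, doubly stochastic weights force some leaf to release at most a $1/(m-1)$ fraction of its mass per step, so $\tau=\Omega(m)$. On the directed ring, doubly stochastic weights are convex combinations of the identity and the shift. They have $1-\lambda=O(m^{-2})$, so $\tau=\Omega(m^2)$.

A constant imbalance removes this cost. On the ring, let one node forward a $1/(2m)$ fraction of its mass, and let all other nodes forward everything. Then $\delta=1/(3m-1)$, and Lemma 16 gives $\tau=O(m)$.

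Further imbalance buys little. By Corollary 7, mixing in time $\Delta^2/b$ requires $\delta\le4e^{-b/8}$. The conflict between balance and mixing can therefore be severe between $\delta=1/m$ and $\delta=1/(4m)$. Below that range, the best mixing time changes only by polylogarithmic factors for as long as $\delta$ stays polynomially small.

## 5 Conclusion

Up to logarithms, the best Push-Sum network factor on a directed graph is the squared diameter of its cycle metric. It is attained with an imbalance of at most a factor four.

The two sides of Corollary 9 differ by $O(\log^4m)$, and we have not optimized the constant $c$. The optimality statement concerns the network factor, and we do not claim a matching lower bound on the learning error in Corollary 10. The construction also uses knowledge of the whole graph. Whether it can be carried out efficiently by local communication on bidirectional graphs remains open.

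# APPENDIX

## A Notation

| Symbol | Meaning |
|---|---|
| $K$, $K^*$ | the chain $K(x,y)=P_{yx}$ and its reversal $K^*(x,y)=\pi_yK(y,x)/\pi_x$ |
| $H_y$ | first time $t\ge0$ at which the chain is at $y$ |
| $o$ | an arbitrary fixed node, called the hub |
| $\sigma$ | $3\Delta$ |
| $h$ | $\lceil400\ln m\rceil$ |

## B Technical Propositions and Lemmas

### B.1 Proof of Proposition 2

By Definition 1, $P^\tau=\frac12\pi\mathbf 1^\top+\frac12P'$ with $P'$ column-stochastic. Hence

$$\|P^kw\|_1\le2^{-\lfloor k/\tau\rfloor}\|w\|_1\qquad\text{whenever }\mathbf 1^\top w=0.\tag{1}$$

Eigenvectors for eigenvalues other than $1$ sum to zero. So $\lambda\le2^{-1/\tau}\le1-1/(2\tau)$, which proves part 1.

For part 2, take $t=\lceil\ln(3C/\delta)/(1-\mu)\rceil$ and $w=me_j$. Every entry in row $i$ of $P^t$ then lies between $2/3$ and $4/3$ times $[P^t\mathbf 1]_i/m$. Since $\pi_i$ is a convex combination of these entries, each of them is at least $\pi_i/2$. ∎

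### B.2 Proof of Proposition 4

Two distinct nodes lie on a closed walk of length at most $2D$. This walk decomposes into cycles whose union is connected, so some of these cycles, each used once, form a chain between the two nodes. Since $\sqrt\ell\le\ell/\sqrt2$ for $\ell\ge2$, the cost is at most $\sqrt2D$.

Conversely, a chain from $x$ to $y$ contains a directed path from $x$ to $y$ of length at most $\sum_j|C_j|\le(\sum_j\sqrt{|C_j|})^2$. Symmetry and the triangle inequality follow by listing a chain backwards and by concatenating chains. ∎

### B.3 Proof of Lemma 5

Unrolling the update gives

$$w_i^{(t)}-u_i^{(t)}\bar w^{(t)}=-\gamma\sum_{k=1}^t\sum_j\big[P^k(e_j-P^{t-k}\mathbf 1/m)\big]_i\,g_j^{(t-k)}.$$

By (1), the norms of the left sides sum over $i$ to at most $\gamma Gm\sum_{k\ge1}2\cdot2^{-\lfloor k/\tau\rfloor}\le4\gamma Gm\tau$. For $t\ge\tau$ we have $u_i^{(t)}\ge m\delta/2$. Dividing by this bound and by $m$ proves the lemma. ∎

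### B.4 A Hyperbolic Inequality

**Lemma 12.** For $\theta>0$, $\alpha\ge0$ and $\eta\ge0$,

$$\sinh^2(\theta+\alpha)\,(1-e^{-\eta})\le e^{2\alpha^2+\eta\sinh^2\theta}-1.$$

*Proof.* Put $\theta'=\theta+\alpha$, $X=e^{2\alpha^2+\eta\sinh^2\theta}$ and $Y=e^{-\eta}\sinh^2\theta'$. We must show that $X+Y\ge\cosh^2\theta'$. Let $p=1/\cosh^2\theta$. The weighted AM–GM inequality eliminates $\eta$:

$$X+Y\ge\Big(\frac Xp\Big)^p\Big(\frac Y{1-p}\Big)^{1-p}=\cosh^2\theta\;e^{2\alpha^2p}\Big(\frac{\sinh\theta'}{\sinh\theta}\Big)^{2(1-p)}.$$

It therefore suffices to prove

$$\cosh^2\theta\,\ln\frac{\cosh\theta'}{\cosh\theta}-\sinh^2\theta\,\ln\frac{\sinh\theta'}{\sinh\theta}\le\alpha^2.$$

Both sides vanish at $\alpha=0$. The derivative of the left side in $\alpha$ is

$$\cosh^2\theta\tanh\theta'-\sinh^2\theta\coth\theta'=\frac{2\sinh\alpha\,\sinh(2\theta'-\alpha)}{\sinh2\theta'}\le2e^{-\alpha}\sinh\alpha\le2\alpha.\qquad∎$$

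### B.5 Chains with Few Branch Nodes

**Lemma 13.** Every $v\ne o$ has a chain $\Gamma_1,\dots,\Gamma_k$ from $v$ to $o$, of cost at most $\sigma$, with the following properties.

1. For $j\ge2$, the subgraph $I_j=\Gamma_j\cap(\Gamma_1\cup\dots\cup\Gamma_{j-1})$ is a directed path, possibly a single node.
2. Each $\Gamma_j$ contains at most four nodes whose out-degree in $\bigcup_i\Gamma_i$ exceeds one, and at most four nodes whose in-degree exceeds one.

*Proof.* Take a cheapest chain $C_1,\dots,C_k$ from $v$ to $o$, and put $C_{k+1}=\{o\}$, of length zero. By minimality, $C_i$ and $C_j$ are disjoint when $|i-j|\ge2$. For odd $j\le k$, let $\Gamma_j=C_j$.

For even $j\le k$, the cycle $C_j$ meets the disjoint sets $C_{j-1}$ and $C_{j+1}$. It therefore contains a path from $C_{j-1}$ to $C_{j+1}$ and a path back, whose interiors avoid both sets and each other. Join these two paths by an arc of $C_{j+1}$ and an arc of $C_{j-1}$, using a one-node arc when its endpoints coincide. The result is a cycle, which we call $\Gamma_j$. Since

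$$\sqrt{|\Gamma_j|}\le\sqrt{|C_{j-1}|}+\sqrt{|C_j|}+\sqrt{|C_{j+1}|},$$

the total cost is at most $3\Delta$.

For even $j$, the subgraph $I_j$ is the arc of $C_{j-1}$ used by $\Gamma_j$. For odd $j\ge3$, it is the arc of $C_j$ used by $\Gamma_{j-1}$. This proves part 1, and shows that the endpoints of $I_j$ lie in $C_{j-1}\cap C_j$.

Among nodes already present, adding $\Gamma_j$ raises only the out-degree of the last node of $I_j$ and the in-degree of its first node. The cycle $\Gamma_i$ lies within $C_i$ and its neighbors in the original chain. So it can contain an endpoint of $I_j$ only if $i-1\le j\le i+2$. This proves part 2. ∎

### B.6 Covering the Graph in Few Rounds

Fix a chain from Lemma 13 for every $v\ne o$, and put $I_1=\{v\}$. Let $X\ni o$ be a set of *covered* nodes. For $v\notin X$, let $\Gamma_i$ be the first cycle of its chain that meets $X$.

- The *core* of $v$ is $\Gamma_1\cup\dots\cup\Gamma_{i-1}$, or $\{v\}$ if $i=1$. It is strongly connected.
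- The *exit path* follows $\Gamma_i$ forward from the last node of $I_i$ until it first meets $X$.
- The *entry path* is found by following $\Gamma_i$ backward from the first node of $I_i$ until it first meets $X$.

The interiors of the two paths are disjoint from each other and from the core. The *piece* $U_v$ consists of the nodes of the core and of these interiors. A *round* selects pairwise disjoint pieces and adds them to $X$.

**Lemma 14.** Starting from $X=\{o\}$, all nodes can be covered in at most $h$ rounds.

*Proof.* Form a list $L_v^+$ by writing $v$ and then, for $j=1,2,\dots$, the nodes of $\Gamma_j\setminus I_j$ in forward order from $I_j$. Form $L_v^-$ in the same way using backward order. Let $U_v^\pm$ be the longest prefix of $L_v^\pm$ that avoids $X$. Then $U_v=U_v^+\cup U_v^-$. These sets shrink as $X$ grows, and they are empty once $v$ is covered.

Let $\Psi$ be the number of triples $(v,w,\pm)$ with $U_v^\pm\cap U_w\ne\emptyset$, allowing $v=w$. Initially $\Psi\le2m^2\le m^3$, and $\Psi=0$ only when $X=\mathcal V$. No new triple ever appears.

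For uncovered $v$, let $N(v)=\{w:U_w\cap U_v\ne\emptyset\}$ and $d_v=|N(v)|$. Order the uncovered nodes uniformly at random, and select $w$ if it comes first in $N(w)$. The selected pieces are disjoint.

Let $l_v$ count the nodes $w\in N(v)$ with $d_w\le d_v$. By symmetry of the relation $w\in N(v)$, we have $\sum_vl_v\ge\frac12\sum_vd_v$. For one of the two signs, $p\ge l_v/2$ of these nodes have pieces that meet $U_v^\pm$. Call them $w_1,\dots,w_p$, ordered by the first position at which their pieces meet $L_v^\pm$, with ties broken arbitrarily.

With probability at least $1/(2d_v)$, the node $w_j$ comes first in $N(v)\cup N(w_j)$. For fixed $v$, these $p$ events are disjoint. On the $j$-th event, $w_j$ is selected, so the new prefix of $L_v^\pm$ ends before the position of $w_j$. All triples $(v,w_i,\pm)$ with $i\ge j$ then disappear.

The expected number of disappearing triples with first entry $v$ is thus at least $p^2/(4d_v)\ge l_v^2/(16d_v)$. By Cauchy–Schwarz and $\Psi\le2\sum_vd_v$, the expected decrease of $\Psi$ is at least

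$$\sum_v\frac{l_v^2}{16d_v}\ge\frac{(\sum_vl_v)^2}{16\sum_vd_v}\ge\frac1{64}\sum_vd_v\ge\frac\Psi{128}.$$

After $h$ rounds, $\mathbb E\Psi\le m^3e^{-h/128}\le m^{-1/8}$. The procedure therefore succeeds with probability at least $1-2^{-1/8}$. ∎

### B.7 From Capacity to Mixing

Let $Q$ be a circulation whose support is strongly connected on $\mathcal V$. That is, $Q\ge0$, and inflow equals outflow at every node. Define

$$\mathcal L\psi(x)=\sum_yQ(x,y)\big(\psi(x)-\psi(y)\big).$$

The adjoint $\mathcal L^*$ is the same operator for the reversed circulation, and $\sum_x\mathcal L\psi(x)=0$ for every $\psi$.

For nonempty $Y\subseteq\mathcal V\setminus\{o\}$, the *potential* of $Y$ is the function $\psi$ with $\psi=1$ on $Y$, $\psi(o)=0$, and $\mathcal L\psi=0$ elsewhere. It is a hitting probability, so it takes values in $[0,1]$. Put $\operatorname{cap}(Y)=\sum_{x\in Y}\mathcal L\psi(x)$. If $\psi^*$ is the potential for the reversed circulation, then

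$$\sum_{x,y}Q(x,y)\big(\psi(x)-\psi(y)\big)^2=2\langle\psi,\mathcal L\psi\rangle=2\operatorname{cap}(Y),\tag{2}$$

$$\operatorname{cap}(Y)=\langle\psi^*,\mathcal L\psi\rangle=\langle\mathcal L^*\psi^*,\psi\rangle=\sum_{x\in Y}\mathcal L^*\psi^*(x).\tag{3}$$

In particular, reversal preserves capacity.

**Lemma 15.** Take $Q(x,y)=\pi_xK(x,y)$. Suppose that $\pi(Y)\le\kappa\operatorname{cap}(Y)$ for every nonempty $Y\not\ni o$. Then $\max_x\mathbb E_xH_o\le2\kappa\lceil\log_2(1/\delta)\rceil$, both for $K$ and for $K^*$.

*Proof.* Let $b(x)=\mathbb E_xH_o$, so that $\mathcal Lb=\pi$ off $o$. For $s\ge0$, put $Y_s=\{b>s\}$ and $g=(b-s)_+$. Then $g(o)=0$, and $\mathcal Lg\le\pi\mathbf 1_{Y_s}$ off $o$.

Suppose that $Y_{s+2\kappa}$ is nonempty, and let $\psi^*$ be its reversed potential. Since $\mathcal L^*\psi^*\ge0$ on that set, (3) gives

$$2\kappa\operatorname{cap}(Y_{s+2\kappa})\le\langle\mathcal L^*\psi^*,g\rangle=\langle\psi^*,\mathcal Lg\rangle\le\pi(Y_s).$$

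Hence $\pi(Y_{s+2\kappa})\le\pi(Y_s)/2$. Since $\pi(Y_0)<1$, after $\lceil\log_2(1/\delta)\rceil$ such steps the set has mass below $\delta$ and is empty. By (3), the hypothesis also holds for $K^*$. ∎

**Lemma 16.** Suppose that $\pi_o\ge2/3$, and that $\max_x\mathbb E_xH_o\le B$ for both $K$ and $K^*$, where $B$ is an integer. Then $\tau\le240B$.

*Proof.* The expected number of visits to $o$ before time $t$ is largest when the chain starts at $o$. For that start it is therefore at least its stationary value $t\pi_o$. By the strong Markov property, $\sum_{k<t}K^k(x,o)\ge\pi_o(t-B)$ for every $x$.

Take $t=8B$. For any $x,y$, some $k<t$ has $K^k(x,o)+K^k(y,o)\ge7/6$, and then both terms are at least $1/6$. Thus any two rows of $K^t$ are within $5/6$ in total variation. As $(5/6)^{15}<1/15$, it follows that $K^{15t}(x,o)\ge\pi_o-1/15\ge0.9\,\pi_o$. The same holds for $K^*$. Therefore

$$\frac{K^{30t}(x,y)}{\pi_y}\ge\frac{K^{15t}(x,o)\,(K^*)^{15t}(y,o)}{\pi_o}\ge0.81\,\pi_o>\frac12.\qquad∎$$

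## C Proofs of Theorems and Corollaries

### C.1 Proof of Theorem 6

Give a walk of length $\ell$ the weight $e^{-s\ell}$ times its probability. For $x\in A\subseteq\mathcal V$, let $R_s(A,x)$ be the total weight of the walks that start at $x$, stay in $A$, and end at their first return to $x$. The total weight of all closed walks at $x$ within $A$ is

$$W_s(A,x)=\frac1{1-R_s(A,x)}.$$

It is finite if $s>0$. By irreducibility, it is also finite if $s=0$ and $A\ne\mathcal V$.

Decomposing a first-return walk by successive last visits gives

$$R_s(A,x)=\sum_{(x_0,\dots,x_{\ell-1})}e^{-s\ell}\prod_{i=0}^{\ell-1}K(x_i,x_{i+1})\prod_{i=1}^{\ell-1}W_s(A_i,x_i).\tag{4}$$

The sum runs over $\ell\ge1$ and sequences of distinct nodes of $A$, with $x_0=x_\ell=x$ and $A_i=A\setminus\{x_0,\dots,x_{i-1}\}$.

Fix $y$ and $s>0$, and put $\theta_x=\varrho(x,y)\sqrt{s/2}$. We claim that for every $A$ and every $x\in A\setminus\{y\}$,

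$$\sinh^2\theta_x\,\big[R_s(A,x)-R_s(A\setminus\{y\},x)\big]\le R_0(A,x)-R_s(A,x).\tag{5}$$

We use induction on $|A|$ and compare the two sides term by term in (4). The term with $\ell=1$ contributes zero to the left side and a nonnegative amount to the right. This also settles the case $|A|=1$.

Consider a term of $R_s(A,x)$ with $\ell\ge2$ and value $\omega>0$. Its nodes form a cycle of $\mathcal G$. Put

$$\alpha=\sqrt{s\ell/2},\qquad\beta_i=\ln\frac{W_0(A_i,x_i)}{W_s(A_i,x_i)}\ge0.$$

Its contribution to the right side of (5) is $\omega(e^{2\alpha^2+\sum_i\beta_i}-1)$.

**Case 1: $\theta_x\le\alpha$.** The contribution to the left side is at most $\omega\sinh^2\alpha\le\omega(e^{\alpha^2}-1)$, which suffices.

**Case 2: $\theta_x>\alpha$.** Now $y$ is not on the cycle. Put

$$\theta=\theta_x-\alpha,\qquad\eta_i=\ln\frac{W_s(A_i,x_i)}{W_s(A_i\setminus\{y\},x_i)}\ge0.$$

The contribution to the left side is $\omega\sinh^2(\theta+\alpha)(1-e^{-\sum_i\eta_i})$. Since $\varrho(x,x_i)\le\sqrt\ell$, we have $\theta_{x_i}\ge\theta$. Apply the induction hypothesis to $(A_i,x_i)$ and divide by $1-R_s(A_i,x_i)$. This gives

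$$\sinh^2\theta\,(e^{\eta_i}-1)\le1-e^{-\beta_i}.$$

Hence $\eta_i\sinh^2\theta\le\beta_i$. Lemma 12 with $\eta=\sum_i\eta_i$ completes the comparison, and (5) follows.

**Conclusion.** Let $p=\mathbb E_x[e^{-sH_y}]\,\mathbb E_y[e^{-sH_x}]<1$. A closed walk at $x$ that visits $y$ splits uniquely into a first passage to $y$, a first passage back to $x$, and a closed walk. So

$$W_s(\mathcal V\setminus\{y\},x)=(1-p)\,W_s(\mathcal V,x).$$

Take $A=\mathcal V$ in (5), use $R_0(\mathcal V,x)=1$, and divide by $1-R_s(\mathcal V,x)$. The result is $\sinh^2\theta_x\cdot p/(1-p)\le1$, which is the first assertion.

Finally, $K^t(x,y)\le e^{st}\,\mathbb E_x[e^{-sH_y}]$. Thus $K^t(x,y)K^t(y,x)\le4\exp(2st-\varrho(x,y)\sqrt{2s})$. Choosing $\sqrt{2s}=\varrho(x,y)/(2t)$ proves the second assertion. ∎

### C.2 Proof of Corollary 7

Choose $x,y$ with $\varrho(x,y)=\Delta$. By Definition 1 and Theorem 6,

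$$\delta^2/4\le K^\tau(x,y)K^\tau(y,x)\le4e^{-\Delta^2/(4\tau)}.$$

This gives the bound on $\tau$. The bound on $\Lambda$ follows because $\delta\ln(4/\delta)$ is increasing on $(0,1/m]$. ∎

### C.3 Proof of Theorem 8

**Step 1: Two trees.** Cover the graph as in Lemma 14. Partition $\mathcal V$ into *blocks*: the cores of the selected pieces, and all other nodes as singletons. Call the edges of the entry and exit paths *links*. The first edge of an entry path is an *entry link*.

Each piece is a sequence of blocks joined by links. It is entered from, and exits to, nodes that were covered earlier. So every block other than $\{o\}$ has exactly one incoming link and one outgoing link belonging to its own piece.

The incoming links define an *out-tree* on the blocks, directed away from $\{o\}$. The outgoing links define an *in-tree*, directed towards $\{o\}$. A path between a block and the root in either tree meets at most $h$ pieces, and hence at most $h$ cores.

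For $v\ne o$, choose a simple path $p_v^+$ from $o$ to $v$ along the out-tree, and a simple path $p_v^-$ from $v$ to $o$ along the in-tree. Both cross cores using core edges. A piece has at most $\sigma^2$ nodes, so each path has at most $h\sigma^2$ edges.

**Step 2: The circulation.** Identify paths and cycles with the indicator functions of their edge sets. Define

$$\Phi_v^\pm=\frac{p_v^\pm}{\sigma}+\sum_{\text{cores met by }p_v^\pm}\ \sum_{\Gamma_j\text{ forming the core}}\frac{\Gamma_j}{\sqrt{|\Gamma_j|}},\qquad Q=\sum_{v\ne o}(\Phi_v^++\Phi_v^-).$$

Then $Q$ is a circulation with strongly connected support, and each $\Phi_v^\pm$ has total mass at most $2h\sigma$.

Let $a(x)$ be the number of nodes in the out-subtree rooted at the block of $x$. Thus $1\le a(x)\le m$. Three facts follow from the definition of $Q$.

- If $(x,y)$ lies on one of the cycles $\Gamma_j$ forming a core, then $Q(x,y)\ge a(y)/\sqrt{|\Gamma_j|}\ge a(y)/\sigma$.
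- If $(x,y)$ is the incoming link of a block, then $Q(x,y)\ge a(y)/\sigma$.
- If $(x,y)$ is an entry link, then $Q(x,y)=a(y)/\sigma$, because no path $p_v^-$ uses it.

The edges leaving a node $x\ne o$ in the support of $Q$ are edges of its own piece and entry links of later pieces. Call $x$ a *fork* if more than one edge of its own piece leaves it. Forks lie in cores, and by Lemma 13 each $\Gamma_j$ in a core contains at most four of them.

**Step 3: Capacities.** Fix a nonempty $Y\not\ni o$. Let $A^\pm$ be the set of $v\ne o$ such that $p_v^\pm$ meets a block that intersects $Y$. We show that

$$|A^\pm|\le44h\sigma\operatorname{cap}(Y).\tag{6}$$

Reversing all edges exchanges entry paths with exit paths and exchanges the two trees. It preserves the degree bounds of Lemma 13 and, by (3), the capacity. So it suffices to treat $A^+$.

Let $\psi$ be the potential of $Y$. Put $J_{xy}=Q(x,y)(\psi(y)-\psi(x))^2$ and $J_x=\sum_yJ_{xy}$. For $v\in A^+$, follow $p_v^+$ until it first enters a block that intersects $Y$. Continue inside that block along a simple path, stopping at the first node of $Y$. Call the resulting path $\hat p_v$. Along it, $\psi$ goes from $0$ to $1$, and $\mathcal L\psi=0$ at its interior nodes.

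For each edge $(x,y)$ of $\hat p_v$, we give a number $c_{xy}$ such that

$$\big(\psi(y)-\psi(x)\big)^2\le c_{xy}\Big(\frac{J_{xy}}{a(y)}+\frac{J_x}{a(x)}\Big).\tag{7}$$

*Type 1: entry links, other links that leave a fork, and links with $a(y)<a(x)/2$.* Take $c_{xy}=\sigma$, using $Q(x,y)\ge a(y)/\sigma$. Since $a$ is nonincreasing along the path, there are at most $h+h+\log_2m\le3h$ such edges.

*Type 2: core edges that leave a fork.* Take $c_{xy}=\sqrt{|\Gamma_j|}$, where $\Gamma_j$ is a cycle of the core containing the edge. These numbers sum to at most $4\sigma$ in each core, and to at most $4h\sigma$ overall.

*Type 3: all remaining edges.* Here $x\ne o$, we have $Q(x,y)\ge a(x)/(2\sigma)$, and every other edge leaving $x$ is an entry link. Let $a'(x)$ be the sum of $a(y')$ over these entry links $(x,y')$. Their total flow is $a'(x)/\sigma$. By $\mathcal L\psi(x)=0$ and Cauchy–Schwarz,

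$$Q(x,y)^2\big(\psi(y)-\psi(x)\big)^2\le\frac{a'(x)}\sigma J_x.$$

So (7) holds with $c_{xy}=4\sigma a'(x)/a(x)$.

To sum the Type 3 coefficients, let $a_0\ge a_1\ge\dots\ge a_k$ be the values of $a$ on the successive blocks of $\hat p_v$, and put $a_{k+1}=0$. Within block $j$, the subtrees counted by the numbers $a'(x)$ belong to distinct children of that block. None of these children is the next block on the path. Hence these numbers sum to at most $a_j-a_{j+1}$. The Type 3 coefficients therefore sum to at most

$$4\sigma\sum_{j=0}^k\frac{a_j-a_{j+1}}{a_j}\le4\sigma(1+\ln m)\le4h\sigma.$$

Altogether $\sum c_{xy}\le11h\sigma$. By (7) and Cauchy–Schwarz,

$$1\le11h\sigma\sum_{(x,y)\in\hat p_v}\Big(\frac{J_{xy}}{a(y)}+\frac{J_x}{a(x)}\Big).$$

A node $x$ lies on at most $a(x)$ of the paths $\hat p_v$. Summing over $v\in A^+$ and using (2) gives $|A^+|\le22h\sigma\sum_xJ_x=44h\sigma\operatorname{cap}(Y)$. This proves (6).

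**Step 4: The weights.** Let $q(x)=\sum_yQ(x,y)$, so that $q(\mathcal V)\le4h\sigma m$. The function $\Phi_v^\pm$ contributes to $q(Y)$ only if $v\in A^\pm$. Also $Y\subseteq A^+$. By (6),

$$|Y|\le44h\sigma\operatorname{cap}(Y),\qquad q(Y)\le176h^2\sigma^2\operatorname{cap}(Y).\tag{8}$$

Put $M=48h\sigma m$, and define

$$\pi_x=\frac1{4m}+\frac{q(x)}M\quad(x\ne o),\qquad\pi_o=1-\sum_{x\ne o}\pi_x\ge\frac23.$$

For $x\ne y$, set $K(x,y)=Q(x,y)/(M\pi_x)$, and put the remaining mass of each row on the diagonal. Every diagonal entry is positive. Since $Q$ is a circulation, $\pi$ is stationary. So $P=K^\top$ is admissible and $\delta\ge1/(4m)$.

The capacity of $Y$ for the flow $\pi_xK(x,y)$ is $\operatorname{cap}(Y)/M$. By (8),

$$\pi(Y)\le\frac{15h\sigma}m\operatorname{cap}(Y)=720h^2\sigma^2\,\frac{\operatorname{cap}(Y)}M.$$

Lemmas 15 and 16 now give $\tau=O(h^2\sigma^2\log m)=O(\Delta^2\log^3m)$. ∎

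### C.4 Proof of Corollary 10

Let $\xi_i^{(t)}$ be the sample drawn by node $i$. Convexity and the Lipschitz bound give

$$\langle g_i^{(t)},\bar w^{(t)}-w_S^*\rangle\ge f(\bar w^{(t)};\xi_i^{(t)})-f(w_S^*;\xi_i^{(t)})-2G\|z_i^{(t)}-\bar w^{(t)}\|.$$

Also $\bar w^{(t+1)}=\bar w^{(t)}-\frac\gamma m\sum_ig_i^{(t)}$, so $\|\bar w^{(\tau)}-w_S^*\|\le r+\gamma G\tau$. Expand $\|\bar w^{(t+1)}-w_S^*\|^2$, take expectations, and sum over $\tau\le t<\tau+T$. Lemma 5 and Jensen's inequality yield

$$\mathbb EF_S(\hat w)-F_S(w_S^*)\le\frac{(r+\gamma G\tau)^2}{2\gamma T}+\frac{\gamma G^2}2+16\gamma G^2\Lambda(P).$$

Since $\Lambda(P)\ge\tau\ge1$ and $T\ge\tau$, we have $\gamma G\tau\le r$. The right side is then at most $(2+\frac12+16)\,Gr\sqrt{\Lambda(P)/T}$. ∎

### C.5 Proof of Theorem 11

**Part 1.** In a bidirectional graph, adjacent nodes lie on a cycle of length two. For nonadjacent nodes, a shortest common cycle is a pair of internally disjoint paths of least total length. Such a pair can be found, or shown not to exist, in polynomial time (Suurballe, 1974).

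Give each pair of nodes the square root of this cycle length as its weight. Shortest paths for these weights are cheapest chains. The randomized procedure of Lemma 14 succeeds with probability bounded below by a constant, so we repeat it until it succeeds. All other steps are explicit.

**Part 2.** Given a directed graph on $N$ nodes with distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al., 1980). We may assume that $t_1$ is reachable from $s_1$. Add all edges into $s_1$ and all edges out of $t_1$. This makes the graph strongly connected and does not change the answer.

Take $k\ge N$ copies of the graph. For $1\le j<k$, add the edges $t_1^j\to s_1^{j+1}$ and $t_2^{j+1}\to s_2^j$. The result is a strongly connected graph $\mathcal G$ with $m=kN$ nodes.

Suppose that the disjoint paths exist. Using them in the inner copies, and one simple path in each end copy, gives a cycle that meets every copy. By Proposition 4, nodes of the same copy are within $\sqrt2N$ of each other in the cycle metric. So $\Delta\le\sqrt m+2\sqrt2N\le4\sqrt m$, and Corollary 9 gives $\Lambda^\star=O(m\log^3m)$.

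Suppose instead that the disjoint paths do not exist. A cycle meeting copies $j-1$ and $j+1$ would use each of the four connecting edges at copy $j$ exactly once. After entering at $s_1^j$ it could not leave first through $t_2^j$, since it would then close without reaching copy $j+1$. It would therefore contain disjoint paths from $s_1^j$ to $t_1^j$ and from $s_2^j$ to $t_2^j$, which is impossible. So every cycle meets at most two consecutive copies. Hence $\Delta\ge\sqrt2(k-1)$, and Corollary 9 gives $\Lambda^\star=\Omega(k^2/\log m)$.

The ratio between the two cases is $\Omega(m/(N^2\log^4m))$. With $k=N^{\lceil3/\varepsilon\rceil}$, it exceeds $m^{1-\varepsilon}$ for all large $N$. ∎
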